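\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newcommand{\psep}[1]{P_{\mathrm{SEP}}^{#1}}
\newcommand{\tsp}{\mathrm{TSP}}
\newcommand{\sep}{\mathrm{SEP}}
\newcommand{\gap}{\mathrm{Gap}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\sd}{\mathbin{\triangle}}

\title{A $4/3$ Bound on the Integrality Gap of the TSP for LP Solutions with up to $n+9$ Non-Zero Components}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A $4/3$ Bound for up to $n+9$ Non-Zero Components}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
The subtour elimination relaxation of the symmetric metric Traveling Salesman Problem is believed to have integrality gap $4/3$. Villa, Vercesi, Barta and Mastrolilli gave a computer-aided proof of this bound for LP solutions on $n$ nodes with at most $n+6$ non-zero components, and later extended it to $n+8$. We prove it for $n+9$. The proof shrinks tight sets one at a time and requires no new computation. It also gives the bound $4/3$ for a class of LP solutions whose number of non-zero components exceeds $n$ by an arbitrary amount.
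\end{abstract}

\section{Introduction}

Consider the complete graph on a set $V$ of $n\ge3$ nodes, with non-negative edge costs $c$ that satisfy the triangle inequality. Let $\tsp(c)$ be the least cost of a Hamiltonian tour. The relaxation of Dantzig, Fulkerson and Johnson~\cite{DFJ} minimizes $c\cdot x$ over the \emph{subtour elimination polytope}
\[
\psep n=\{x\ge0 : x(\delta(v))=2\ \ (v\in V),\quad x(\delta(S))\ge2\ \ (\emptyset\ne S\subsetneq V)\},
\]
where $\delta(S)$ is the set of edges leaving $S$. Its optimal value is $\sep(c)$. For a vertex $x$ of $\psep n$, let $\gap(x)$ be the supremum of $\tsp(c)/\sep(c)$ over the metric costs for which $x$ is optimal. The \emph{support graph} $G_x=(V,E_x)$ consists of the edges with $x_e>0$. As in~\cite{VVBM6}, $\cF_k$ is the family of fractional vertices, over all $n$, with $|E_x|=n+k$.

The $4/3$ conjecture (see~\cite{Goe}) asserts that $\gap(x)\le4/3$ for every vertex. The general bound $3/2$ of Wolsey~\cite{Wol} was lowered by a very small constant by Karlin, Klein and Oveis Gharan~\cite{KKO}. Enumeration has confirmed the conjecture for $n\le12$~\cite{BB,BE}, and more recently for $n\le16$~\cite{CHP}. Among half-integer points, it is known for those whose half-edges form disjoint triangles~\cite{BC}, for cycle-cut points~\cite{JKW}, and for points that decompose into closed trails of length at most four~\cite{Bha}.

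Villa, Vercesi, Barta and Mastrolilli~\cite{VVBM6} introduced the parameter $k$. They reduced each infinite family $\cF_k$ to finitely many \emph{ancestors} with at most $2k$ nodes, and checked these by computer for $k\le6$. They have since reached $k\le8$~\cite{VVBM8}, which is, to our knowledge, the best previous result.

\paragraph{Contribution and outlook.}
We prove that
\begin{equation}\label{eq:goal}
\tsp(c)\le\tfrac43\,c\cdot x\qquad\text{for every metric }c
\end{equation}
whenever $x\in\psep n$ has at most $n+9$ non-zero components (Theorem~\ref{thm:main}). The constant is best possible already on $\cF_3$~\cite{BB}. The ancestors of $\cF_9$ have up to $18$ nodes, and we do not enumerate them. Nor do we use the bounds of~\cite{VVBM6,VVBM8}. From the enumerations we take only the description of the six ancestors of $\cF_3$ and $\cF_4$.

We also prove~\eqref{eq:goal} whenever $x$ has a tight cut whose two sides have cyclomatic numbers at most $4$ and $3$ (Theorem~\ref{thm:cut}). Here the size of the cut is unrestricted, so $k$ is unbounded.

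The proof of Theorem~\ref{thm:main} has three cases. If some tight cut has few cycles on both sides, we round the two sides separately. If a tight cut has many cycles on one side, then the other side is simple enough to be shrunk. If no non-trivial tight cut remains, the shrunk point is half-integer and has at most nine nodes, and we round it directly.

Several ingredients come from earlier work. Shrinking tight sets is classical~\cite{PR}, and gluing tours over cuts is studied in~\cite{HN}. Doubling some edges of a perfect matching in a cubic graph and deleting the others is the technique of M\"omke and Svensson~\cite{MS}; see also~\cite{BC}. Descending from a tight set to two tight halves follows Jin, Klein and Williamson~\cite{JKW}. Random matchings with uniform marginals in a $4$-regular support are used by Gupta et al.~\cite{Gup}.

\paragraph{Outline.}
Section~\ref{sec:back} lists the known results we need. Section~\ref{sec:frames} defines frames and blocks, which record what a shrunk set can do. Section~\ref{sec:shrink} gives the shrinking rules, and Section~\ref{sec:walks} the two rounding procedures. Section~\ref{sec:main} combines them, and Section~\ref{sec:concl} discusses the next case. All lemmas are proved in the appendix.

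\section{Background material}\label{sec:back}

\subsection{Preliminaries from graph theory}

Graphs have \emph{nodes} and polytopes have \emph{vertices}. In a graph $G=(V,E)$, let $E(X)$ be the set of edges inside $X$, and $E(X,Y)$ the set of edges between $X$ and $Y$. We write $y(X,Y)$ for $y(E(X,Y))$. If $X$ induces a connected subgraph, its \emph{cyclomatic number} is $\kappa(X)=|E(X)|-|X|+1$. Multigraphs are identified with their vectors of multiplicities.

\begin{definition}[Walk]
For $O\subseteq X$, an \emph{$O$-walk on $X$} is a connected multigraph with node set $X$ and edges from $E(X)$ whose set of odd-degree nodes is $O$. A \emph{walk} is an $\emptyset$-walk on $V$.
\end{definition}

For metric costs, a walk can be shortcut to a tour that costs no more. We use three classical facts.
\begin{description}
\item[(G1)] A bridgeless cubic multigraph with at most $8$ nodes is $3$-edge-colorable. A connected bridgeless simple cubic graph with at most $10$ nodes is Hamiltonian or is the Petersen graph (see~\cite{HS}).
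\item[(G2)] In a connected bridgeless multigraph, a node of degree at least $4$ can be replaced by two adjacent nodes of degree at least $3$ without creating a bridge. This follows from Fleischner's splitting lemma~\cite{Fle}.
\item[(G3)] A vector $z\ge0$ is a convex combination of matchings if $z(\delta(v))\le1$ for all nodes $v$ and $z(E(U))\le(|U|-1)/2$ for all odd sets $U$~\cite{Edm}.
\end{description}

\subsection{Preliminaries on the subtour elimination polytope}

A set $S$ is \emph{tight} if its cut has value $2$. A \emph{$1$-path} is a path of edges of value $1$.

\begin{theorem}[{\cite{BB}; see \cite[Section 3]{VVBM6}}]\label{thm:small}
A vertex of $\psep n$ with at most $n+2$ non-zero components is a tour. A vertex in $\cF_3$ consists of two disjoint triangles of value $1/2$ joined by three $1$-paths. Every vertex in $\cF_4$ is half-integer.
\end{theorem}

\begin{theorem}[Uncrossing; see \cite{CFN,LRS}]\label{thm:uncross}
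Let a multigraph have positive edge values such that every cut has value at least $2$, and let $r$ be a node. For any maximal laminar family of tight sets avoiding $r$, the incidence vectors of its cuts span those of all tight cuts.
\end{theorem}

\section{Frames and blocks}\label{sec:frames}

From now on $G=(V,E)$ is a simple graph with costs $c\ge0$. When $\{s,t\}$ denotes a set of odd-degree nodes, it is read as $\emptyset$ if $s=t$.

\subsection{Frames}

\begin{definition}[Frame]
Let $s,t\in X\subseteq V$. An \emph{$(s,t)$-frame on $X$} is a multigraph $D\in\{0,1,2\}^{E(X)}$ that becomes $3$-edge-connected on $X$ when a new edge $st$ is added. A single node carries the empty frame. We call $s,t$ the \emph{terminals}. Edges of multiplicity $1$ are \emph{light}, and edges of multiplicity $2$ are \emph{heavy}. The \emph{cost} of $D$ is $c\cdot D/2$. Its \emph{rank} is the largest cyclomatic number of a $2$-edge-connected component of its support.
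\end{definition}

\begin{definition}[Serving]
An $(s,t)$-frame $D$ on $X$ \emph{serves} an even set $O\subseteq X$ if there are an $\{s,t\}$-walk $W_1$, an $O$-walk $W_2$ and an $(O\sd\{s,t\})$-walk $W_3$ on $X$ with $W_1+W_2+W_3\le2D$.
\end{definition}

The average cost of these three walks is at most $4/3$ times the cost of $D$. Serving $O$ is the same as serving $O\sd\{s,t\}$. The next two lemmas build frames from smaller ones.

\begin{lemma}\label{lem:compose}
Let $H$ be a multigraph whose edges join different classes of a partition of $T$. Suppose that, with the classes contracted, $H$ is $3$-edge-connected and has no cut node. For each class $X$, choose two edges of $H$ leaving $X$, and a frame on $X$ whose terminals are their ends in $X$. Then $H$ together with these frames is $3$-edge-connected on $T$.
\end{lemma}

\begin{lemma}\label{lem:series}
\begin{enumerate}
\item[(a)] Let $D_A$ be an $(s,a)$-frame on $A$, let $D_B$ be a $(b,t)$-frame on a disjoint set $B$, and let $e=ab\in E$. Then $D_A+D_B+2e$ is an $(s,t)$-frame, and every frame whose support has a bridge has this form. It serves $O$ if $D_A$ serves the even one of $O\cap A$ and $(O\cap A)\sd\{a\}$, and $D_B$ serves the even one of $O\cap B$ and $(O\cap B)\sd\{b\}$.
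\item[(b)] Let $s\ne t$ lie on a circuit. Make one edge light on each of the two $s$--$t$ arcs, and make all other edges heavy. This is an $(s,t)$-frame. It serves $O$ if some arc has no interior node in $O$. It also serves $O$ if some arc has exactly one such node, and the light edge of that arc joins this node to $s$ or $t$.
\end{enumerate}
\end{lemma}

By (a), a heavy $s$--$t$ path serves every even set. Frames of small rank allow one extra odd node in any position.

\begin{lemma}\label{lem:serve}
Let $D$ be an $(s,t)$-frame on $X$ of rank at most $3$, and let $f\in X$. If the rank is at most $2$, or if $f=s$, then $D$ serves $\{s,f\}$. In the remaining case the same holds, except that $W_1$ may have a second component, which contains $f$ and not $s$.
\end{lemma}

\subsection{Blocks}

For distinct edges $g,g'\in\delta(X)$, a \emph{$(g,g')$-frame} is a frame on $X$ whose terminals are the ends of $g$ and $g'$ in $X$. It is \emph{flexible} if, for every $K\subseteq\delta(X)$ of even size, it serves the set of nodes of $X$ that meet an odd number of edges of $K$.

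\begin{definition}[Block]
A \emph{block} is a set $X\subsetneq V$ with the following data:
\begin{itemize}
\item a partition of $\delta(X)$ into \emph{parts}; two edges in different parts form an \emph{admissible} pair;
\item a \emph{price} $\pi_X(e)\in\mathbb R$ for each $e\in\delta(X)$;
\item for each admissible pair $g,g'$, a $(g,g')$-frame $D_X(g,g')$ of cost at most $\pi_X(g)+\pi_X(g')$.
\end{itemize}
If $\kappa(X)=0$, we require $X$ to be a \emph{path block}. This is either a single node, with each edge in its own part, or a path whose leaving edges all start at its two ends, with one part for each end.
\end{definition}

A block is \emph{flexible}, or has \emph{rank at most $\rho$}, if all its frames have that property. It is \emph{good} if it is flexible and has rank at most $\max\{2,\kappa(X)-1\}$. The only frame of a path block is the heavy path, so path blocks are good.

Suppose that $V$ is partitioned into \emph{members}, each with a partition of its leaving edges into parts. Edges between different members are \emph{links}. Let $Q$ be the polytope of vectors $y\ge0$ on the links such that
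\[
y(\delta(X))=2,\qquad y(P)\le1,\qquad y(\delta(U))\ge2
\]
for every member $X$, every part $P$, and every union of members $\emptyset\ne U\ne V$.

We use $Q$ in two ways. In the first, all members are blocks. In the second, the members are the blocks inside a set $S$ together with the \emph{root} $V\setminus S$, and we write $Q_S$. The parts of the root are single edges unless we say otherwise. If $y\in Q$ and $S$ is tight, then $y$ restricts to a point of $Q_S$. For a union of blocks $S$, put
\[
\val_S(y)=\sum_{\text{links }e\in E(S)}c_ey_e+\sum_{\text{blocks }X\subseteq S}\pi_X\cdot y .
\]
If the blocks are the nodes of $G_x$, with zero prices, then $x\in Q$ and $\val_V(x)=c\cdot x$. Links with $y_e=0$ can be deleted from $G$ without harming any block.

Tight sets are now always unions of members. The links inside a union $U\neq V$ of $b$ members have total value at most $b-1$, with equality exactly when $U$ is tight. Hence tight unions of blocks induce connected subgraphs.

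A tight set is \emph{proper} if it and its complement each contain at least two members. It is \emph{minimal} if it is inclusionwise minimal among the tight unions of at least two blocks. If a minimal tight set has at least three blocks, its links form a $2$-connected graph on these blocks. Indeed, a cut node would divide it into two smaller tight sets sharing that block.

\section{Shrinking tight sets}\label{sec:shrink}

In this section $y$ is a positive point of $Q$ or of some $Q_S$.

\begin{definition}[Shrinking]
A tight union of blocks $T$ \emph{can be shrunk} if it can be made into a block with $y(P)\le1$ for each of its parts $P$, and with $\pi_T\cdot y\le\val_T(y)$.
\end{definition}

After shrinking, the restriction of $y$ is feasible and its value has not increased. We find the prices by duality. A random pair of edges has \emph{marginals $y$} if it contains each edge $e$ under consideration with probability $y_e$.

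\begin{lemma}\label{lem:pair}
Let $y(L)=2$, and take two partitions of $L$ in which every class has value at most $1$. There is a random pair in $L$ with marginals $y$ that is separated by both partitions.
\end{lemma}

Suppose the second partition has two classes $L_1,L_2$, and $g\in L_1$ has already been drawn with law $y$. By conditioning, we can draw $g'\in L_2$ with law $y$ so that the first partition separates $g$ from $g'$. We call $g'$ a \emph{partner} of $g$.

\begin{lemma}\label{lem:dual}
Let $T$ be tight, and partition $\delta(T)$ into parts of value at most $1$. Let $F(g,g')\in[0,\infty]$ be the least cost of a $(g,g')$-frame on $T$ from some prescribed class. Suppose that $\Ex F(g,g')\le\val_T(y)$ for every random admissible pair with marginals $y$. If a part has value $1$, merge all the other parts. Then there are prices with $\pi_T\cdot y\le\val_T(y)$ and $F(g,g')\le\pi_T(g)+\pi_T(g')$ for all admissible pairs.
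\end{lemma}

This criterion gives three shrinking rules.

\begin{lemma}\label{lem:two}
Let $A,B$ be blocks with $y(A,B)=1$. Then $T=A\cup B$ can be shrunk, with parts $\delta(T)\cap\delta(A)$ and $\delta(T)\cap\delta(B)$. If $|E(A,B)|=1$, the rank of $T$ is at most the larger of the two ranks. The block $T$ is flexible if $A$ and $B$ are flexible and either $|E(A,B)|=1$ or one of them is a path block.
\end{lemma}

\begin{lemma}\label{lem:circuit}
A minimal tight set $T$ with at least three blocks and $\kappa(T)=1$ can be shrunk. If $|\delta(T)|\le5$, it can be shrunk to a flexible block.
\end{lemma}

\begin{lemma}\label{lem:four}
A tight union $T$ of at least two flexible blocks with $1\le\kappa(T)\le2$ and $|\delta(T)|\le4$ can be shrunk to a flexible block.
\end{lemma}

A count of equations describes the vertices at which Lemma~\ref{lem:two} does not apply. For a member $X$, put $\tau(X)=1$ if one of its parts has value $1$, and $\tau(X)=0$ otherwise.

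\begin{lemma}\label{lem:count}
Let $y$ be a positive vertex of $Q$ or $Q_S$ with at least three members, no two of which satisfy $y(A,B)=1$.
\begin{enumerate}
\item[(a)] If there is no proper tight set, then $y\equiv1/2$, the links form a simple $4$-regular graph on the members, and every member has a part with exactly two edges.
\item[(b)] If $y$ is a vertex of $Q_S$ with a proper tight set, then $\kappa(S)+\tau(V\setminus S)\ge4$. In case of equality, there is a minimal tight set $T\subsetneq S$ of three path blocks such that either $\kappa(T)=1$, or $\kappa(T)=2$ and $|\delta(T)|\le4$.
\end{enumerate}
\end{lemma}

These rules suffice to find cheap frames on any tight set with few cycles, provided that we may choose the law of the pair $g,g'$.

\begin{lemma}\label{lem:root}
Let $\rho\in\{2,3\}$, and let $S$ be a tight union of blocks of rank at most $\rho$, with $\kappa(S)\le\rho+1$. There are a random pair $g,g'\in\delta(S)$ with marginals $y$ and a random $(g,g')$-frame on $S$ of rank at most $\rho$ whose expected cost is at most $\val_S(y)$.
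\end{lemma}

On a set of at most three edges, the marginals determine the law of a pair. This gives the last rule.

\begin{lemma}\label{lem:three}
A tight union $T$ of good blocks with $|\delta(T)|\le3$ and $1\le\kappa(T)\le6-|\delta(T)|$ can be shrunk to a good block.
\end{lemma}

\section{Constructing walks}\label{sec:walks}

In this section $V$ is partitioned into at least three good blocks, and $y\in Q$ is positive.

\subsection{Rounding across a tight cut}

If Lemma~\ref{lem:root} is applied on both sides of a tight cut, the two random pairs may have different laws. They can still be made to share one edge, and Lemma~\ref{lem:serve} takes care of the other.

\begin{lemma}\label{lem:split}
Let $S$ be tight, with $\kappa(S)\le4$ and $\kappa(V\setminus S)\le4$. If $\kappa(V\setminus S)\le3$ or $|\delta(S)|\le3$, then there is a walk of cost at most $\frac43\val_V(y)$.
\end{lemma}

Taking single nodes as blocks gives the following bound.

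\begin{theorem}\label{thm:cut}
Let $x\in\psep n$ have a tight set $S$ with $\kappa(S)\le4$ and $\kappa(V\setminus S)\le3$ in $G_x$. Then $\tsp(c)\le\frac43c\cdot x$ for every metric $c$.
\end{theorem}

For an example, let $q\ge3$ and take two circuits $u_1\dots u_{2q}$ and $v_1\dots v_{2q}$. Give their edges the values $1$ and $1-1/q$ alternately, in opposite phases, and give each edge $u_iv_i$ the value $1/q$. This point is feasible. A cut that splits both circuits has value at least $4(1-1/q)$, and a cut that splits only one has a side that induces a forest. The cut between the circuits is tight. Together with the $1$-edges and the degree equations, it determines the point. So this is a vertex in $\cF_{2q}$ which is not half-integer, and Theorem~\ref{thm:cut} applies to it.

\subsection{Rounding without proper tight sets}

If there are at least four blocks and no proper tight set, Lemma~\ref{lem:count}(a) applies at a vertex. We delete a random matching from the $4$-regular graph and use the $2$-factors of the resulting cubic graph. Three blocks are treated similarly.

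\begin{lemma}\label{lem:end}
If $|E|\le n+9$ and $y$ is a vertex of $Q$ with no proper tight set, then there is a walk of cost at most $\frac43\val_V(y)$.
\end{lemma}

\section{The bound for $n+9$ non-zero components}\label{sec:main}

\begin{theorem}\label{thm:main}
If $x\in\psep n$ has at most $n+9$ non-zero components, then $\tsp(c)\le\frac43c\cdot x$ for every metric $c$. In particular, $\gap(x)\le\frac43$ for all $x\in\cF_k$ with $k\le9$.
\end{theorem}

\begin{proof}
Let $G$ have at most $n+9$ edges, let $V$ be partitioned into at least three good blocks, and let $y\in Q$. We show by induction on the number of blocks that there is a walk of cost at most $\frac43\val_V(y)$. The theorem is the case $G=G_x$, $y=x$, with single nodes as blocks.

Replace $y$ by a vertex of $Q$ that minimizes $\val_V$, and delete the links of value $0$. By Lemma~\ref{lem:end}, we may assume that there is a proper tight set $S$. Every tight set $U$ satisfies
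\begin{equation}\label{eq:budget}
\kappa(U)+\kappa(V\setminus U)+|\delta(U)|=|E|-n+2\le11 .
\end{equation}
Suppose both sides of $S$ have cyclomatic number at most $4$. By~\eqref{eq:budget}, either one of these numbers is at most $3$ or $|\delta(S)|\le3$. Lemma~\ref{lem:split} then gives the walk.

So assume that $\kappa(V\setminus S)\ge5$, and let $T\subseteq S$ be a minimal tight set. Then $\kappa(V\setminus T)\ge5$, and~\eqref{eq:budget} gives $\kappa(T)+|\delta(T)|\le6$. We claim that $T$ can be shrunk to a good block.

If $T$ consists of two blocks joined by one link, use Lemma~\ref{lem:two}. Otherwise the links inside $T$ contain a circuit on the blocks, so $\kappa(T)\ge1$. Three cases remain.
\begin{itemize}
\item If $|\delta(T)|\le3$, use Lemma~\ref{lem:three}.
\item If $|\delta(T)|=4$, then $\kappa(T)\le2$. Use Lemma~\ref{lem:four}.
\item If $|\delta(T)|=5$, then $\kappa(T)=1$ and all blocks in $T$ are path blocks. Use Lemma~\ref{lem:two} if there are two of them, and Lemma~\ref{lem:circuit} otherwise.
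\end{itemize}
In the last two cases the new block is flexible and has rank at most $\kappa(T)\le2$, so it is good. At least three blocks remain after shrinking, and the induction hypothesis applies.
\qed
\end{proof}

\section{Conclusion}\label{sec:concl}

The bound $4/3$ holds for all points of the subtour elimination polytope with at most $n+9$ non-zero components. The number $9$ is used only in Lemma~\ref{lem:end} and in~\eqref{eq:budget}. To reach $n+10$ in the same way, one would need Lemma~\ref{lem:end} with one more edge. One would also have to treat two more kinds of tight set: those with $\kappa(S)+|\delta(S)|=7$ and $\kappa(V\setminus S)=5$, and those with $\kappa(S)=\kappa(V\setminus S)=|\delta(S)|=4$. We leave these cases open.

\appendix

\section{Auxiliary proofs}

We give the short proofs first. Each longer proof then has its own subsection. Every proof uses only lemmas with smaller numbers.

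\begin{proof}[of Lemma~\ref{lem:compose}]
Consider a cut of $T$. If it splits no class, it contains three edges of $H$. If it splits a class, it contains two edges of that frame, and three unless it separates the terminals. So we may assume that it splits exactly one class $X$ and separates its terminals. The two chosen edges lead from the terminals to other classes. These classes are unsplit, and $H$ connects them without using $X$. Hence the cut also contains an edge of $H$.
\qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:series}]
(a) The sum is a frame by Lemma~\ref{lem:compose}, with $H=2e+st$. Conversely, a bridge $ab$ in the support of a frame $D$ must be heavy and must separate $s$ from $t$. Let $A$ be the side containing $s$ and $a$. For $\emptyset\ne U\subseteq A\setminus\{a\}$, the cut of $U$ has the same size in $D+st$ as in $D_A+sa$. So $D_A$ is a frame, and likewise $D_B$.

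To serve $O$, join the corresponding walks on $A$ and $B$ by one or two copies of $e$, as parity requires. One copy is needed in $W_1$ and in exactly one of $W_2,W_3$. Thus $e$ is used four times.

(b) The only cut with fewer than three edges consists of the two light edges, and it separates $s$ from $t$. So this is a frame.

Let $A_2$ be the arc in the hypothesis and $A_1$ the other arc, with light edges $\ell_2$ and $\ell_1$. The circuit has two complementary edge sets whose odd-degree nodes are exactly $O$. One of them, $J_2$, contains $A_2\setminus\{\ell_2\}$. Put $J_1=A_1$ and $J_3=J_1\sd J_2$. Every edge except possibly $\ell_2$ lies in exactly two of the $J_i$.

Let $W_i$ be $J_i$ plus two copies of each heavy edge outside $J_i$. If $\ell_2\notin J_2$, then $\ell_2$ lies in no $J_i$, and we add two copies of it to the $W_i$ that misses $\ell_1$. Each $W_i$ now misses at most one edge of the circuit, and the sum of the three is twice the frame.
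\qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:pair}]
View each element of $L$ as an edge of a bipartite graph, joining its class in the first partition to its class in the second. Then $y$ is a fractional matching of size $2$. By integrality of flows, it is a convex combination of matchings of size $2$.
\qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:dual}]
A random admissible pair with marginals $y$ always meets a part of value $1$. So the merging does not change the set of laws. After merging, every admissible pair has positive probability under some law. For two parts, take the product law. If all parts have value less than $1$, subtract a small multiple of the pair from $y$, rescale, and apply Lemma~\ref{lem:pair}.

Thus $F$ is finite on admissible pairs. Maximizing $\Ex F$ over the laws is a linear program. Its dual minimizes $\pi\cdot y$ subject to $\pi(g)+\pi(g')\ge F(g,g')$.
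\qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:two}]
Take a random admissible pair with marginals $y$, with $g$ at $A$ and $g'$ at $B$. Draw a partner $e\in E(A,B)$ of $g$ for the parts of $A$, and a partner $e'\in E(A,B)$ of $g'$ for the parts of $B$. By Lemma~\ref{lem:compose},
\[
D=D_A(g,e)+D_B(g',e')+e+e'
\]
is a $(g,g')$-frame. Its expected cost is at most $\val_T(y)$, so Lemma~\ref{lem:dual} applies. If $\kappa(T)=0$, the single link has value $1$ and is alone in its part at both ends. Hence $T$ is a path block.

If $e=e'$, the statements on rank and flexibility follow from Lemma~\ref{lem:series}(a). It remains to show that $D$ is flexible when $e\ne e'$, $A$ is flexible and $B$ is a path block.

Let $K\subseteq\delta(T)$ be even. Replacing $K$ by $K\sd\{g,g'\}$ if needed, assume that $|K\cap\delta(A)|$ is even. Between $A$ and $B$, let $W_1,W_2,W_3$ use either
\[
(e,\ e+e',\ e')\qquad\text{or}\qquad(e,\ 2e',\ e).
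\]
In both options the flexibility of $D_A(g,e)$ supplies the three walks on $A$. If $B$ is a single node, we are done.

Otherwise use the path $B$ once or twice in each $W_i$, as parity requires. The three parities sum to zero, so it suffices to make one of them odd. The edges $g'$ and $e'$ meet opposite ends of $B$. If $e$ meets the same end as $e'$, then the parity is odd in $W_1$. Otherwise the two options give different parities in $W_2$.
\qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:count}]
Every link has value less than $1$. So a member $X$ has at least three links, and at least four if $\tau(X)=1$. Put $\omega(X)=|\delta(X)|-2-\tau(X)\ge1$.

Let there be $N$ members and $N+k$ links. Take a family $\cL$ as in Theorem~\ref{thm:uncross}, avoiding the root if there is one. Let $p$ be the number of proper tight sets in $\cL$. Besides the degree equation of $X$, its parts give at most $\tau(X)$ independent equations. As $y$ is a vertex, $k\le\sum\tau+p$. Counting degrees gives $2k=\sum\omega+\sum\tau$. Hence
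\begin{equation}\label{eq:count}
\textstyle\sum\omega-p\ \le\ k\ \le\ \sum\tau+p .
\end{equation}

(a) Here $p=0$, so $\omega\equiv\tau\equiv1$. Every member has four links and a part of value $1$, which must have two edges. The all-$1/2$ vector satisfies the equations that determine $y$, so it equals $y$. Parallel links would give $y(A,B)=1$.

(b) View $\cL$ as a tree with top $S$, whose leaves are the $b$ blocks in $S$. It has $p+1$ sets that are not leaves. Summing over these sets, with $\mathrm{ch}$ the number of children,
\[
\textstyle b-p=2+\sum_U(\mathrm{ch}(U)-2).
\]
By maximality, $\cL$ contains a minimal tight set $T\ne S$. Every minimal tight set in $\cL$ has at least three children. If $S$ has only two children, each is joined to the root by total value $1$. Then neither is a block, and $\cL$ contains two minimal tight sets. In all cases $b-p\ge4$.

Let $\kappa'$ be the cyclomatic number of the graph of links on the blocks of $S$. Then $k=\kappa'+|\delta(S)|-2$, and~\eqref{eq:count} gives
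\[
\textstyle\kappa(S)+\tau(V\setminus S)\ \ge\ \kappa'+\tau(V\setminus S)\ \ge\ \sum_{X\subseteq S}\omega(X)-p\ \ge\ b-p\ \ge\ 4 .
\]
In case of equality, all blocks in $S$ are path blocks with at most four links, and $T$ has three blocks. If $T$ contains $j$ links, then $j\ge3$ and $2j+|\delta(T)|\le12$. Since $|\delta(T)|\ge3$, either $j=3$, or $j=4$ and $|\delta(T)|\le4$. Finally, $\kappa(T)=j-2$.
\qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:three}]
Apply Lemma~\ref{lem:root} with $\rho=\max\{2,\kappa(T)-1\}$. If $|\delta(T)|=3$, then $\rho=2$. The frames are then flexible by Lemma~\ref{lem:serve}, used with $f=s$ and with $f$ the end of the third edge. If $|\delta(T)|=2$, then $\rho\le3$ and only $f=s$ is needed. Take single edges as parts. The law of the pair is determined by its marginals, so Lemma~\ref{lem:dual} applies.
\qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:split}]
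Apply Lemma~\ref{lem:root} to $S$ with $\rho=3$. Apply it to $V\setminus S$ with $\rho=2$ if $\kappa(V\setminus S)\le3$, and with $\rho=3$ otherwise. Order each pair uniformly at random, so that each entry has law $y/2$. Couple the two experiments so that the first entries agree. We obtain a $(g,g')$-frame $D$ on $S$ and a $(g,g'')$-frame $\bar D$ on $V\setminus S$. If $|\delta(S)|\le3$, the two laws coincide, and we also arrange that $g'=g''$.

Consider the edge sets $\{g,g'\}$, $\{g,g''\}$ and $\{g'\}\sd\{g''\}$. Lemma~\ref{lem:serve} completes each of them, on both sides, to a multigraph with even degrees. If $g'=g''$, we use it with $f=s$, and all six pieces are connected. If $g'\ne g''$, we take for $f$ the end of $g''$ in $S$ and the end of $g'$ in $V\setminus S$. In this case $\bar D$ has rank at most $2$. So only the piece on $S$ for $\{g,g'\}$ can be disconnected, and its second component contains the end of $g''$.

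In either case, adding two copies of $g''$ to one of the three multigraphs makes all three walks. Their sum is at most $2D+2\bar D+2g+2g'+4g''$. Its expected cost is at most
\[
\textstyle4\val_S(y)+4\val_{V\setminus S}(y)+4\sum_{e\in\delta(S)}c_ey_e=4\val_V(y).
\]
So in some outcome, one of the three walks has the required cost.
\qed
\end{proof}

\subsection{Proof of Lemma~\ref{lem:serve}}

If the support of $D$ has a bridge, we use induction and join the walks as in Lemma~\ref{lem:series}(a). The side not containing $f$ only has to serve $\emptyset$. So assume that the support is bridgeless and $|X|\ge2$. Its cyclomatic number is then the rank.

If $f=s$, let $D'$ be $D$ with a new light edge $st$, omitted if $s=t$. Otherwise let $D'$ be $D$ with a new node $r$ and light edges $rs,rt,rf$. In both cases $D'$ is $3$-edge-connected. Thus its support is bridgeless, and every \emph{light cut}, meaning a cut of light edges only, has at least three edges.

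Use (G2) to make all degrees in the support at most $3$, declaring the new edges heavy. Then suppress the nodes of degree $2$. Each resulting edge represents a path with at most one light edge, and we call it light if it has one. We obtain a bridgeless cubic multigraph $\Gamma$ with at most $6$ nodes in the first two cases of the lemma, and at most $8$ in the remaining case. Color its edges with three colors by (G1). If the support was a circuit, simply give it one color.

For each color $i$, form $W'_i$ as follows. Take the edges of the other two colors once, and the heavy edges of color $i$ twice. Here each edge of the support has the color of its path. After contracting the edges created by (G2), all degrees are even and $\sum W'_i=2D'$. Removing $st$, or the node $r$ of degree $2$, does not disconnect an Eulerian component. It leaves the required sets of odd nodes, with $W_1$ coming from the color of $rf$ when $r$ is present. So only the connectivity of the $W'_i$ has to be checked.

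If $W'_i$ is disconnected, then $\Gamma$ has a light cut of color $i$. This cut is a matching of at least three edges. Its sides are covered by even circuits in the other two colors. Hence each side has four nodes, and by parity the cut has four edges. A side cannot consist of two circuits of length $2$, since each would have a light cut of size $2$. So the cut separates two circuits of length $4$, and we call any such cut a \emph{square cut}. In particular $\Gamma$ has $8$ nodes, which settles the first two cases.

A graph $\Gamma$ with a square cut is either the cube or the Wagner graph, that is, an $8$-circuit with its four long diagonals. The three square cuts of the cube partition its edges. The two square cuts of the Wagner graph partition the $8$-circuit. In both graphs, any given square cut can be made the only monochromatic one. To do so, give it one color, and color the two $4$-circuits alternately with the other two colors, in suitable phases.

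If some square cut contains $rf$, choose that one. Then only the $W'_i$ that omits $rf$ can be disconnected. If it is, it has two components, one containing $r$ and $s$, and the other containing $f$.

Otherwise $\Gamma$ is the Wagner graph and $rf$ lies on a diagonal $rz$. Suppose both other edges at $z$ are light. With $rf$ they form a light cut of $D'$ that avoids $rs$ and $rt$. This gives a cut of size $2$ in $D+st$, which is impossible. So some square cut is not light. Choosing that one makes all $W'_i$ connected.
\qed

\subsection{Proof of Lemma~\ref{lem:circuit}}

The set $R$ of links inside $T$ forms a circuit on the blocks, and all the blocks are path blocks. By minimality, $y_e<1$ on $R$. Also by minimality, no block $X$ has $y(X,V\setminus T)=1$, since $T\setminus X$ would then be tight. So the two links of $R$ at a block with more than one node meet different ends of it. Thus $T$ induces a circuit $C$.

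Put $d_e=1-y_e$ for $e\in R$, so that $d(R)=1$. For $U\subseteq T$, put $o(U)=y(U,V\setminus T)$. A block between the links $e,e'$ has $o(X)=d_e+d_{e'}\le1$. Each end $v$ of a link $e\in R$ has $o(v)\ge d_e>0$. By Lemma~\ref{lem:pair}, a path block $X$ has $c(E(X))\le\pi_X\cdot y$. Therefore
\begin{equation}\label{eq:circ}
\textstyle\val_T(y)\ge c(C)-\sum_{e\in R}d_ec_e .
\end{equation}

\emph{Parts.} Let $e_0$ be a most expensive link in $R$. Deleting it arranges the blocks in a sequence. Define \emph{clusters} recursively: the whole sequence is a cluster, and a cluster of several blocks is cut into two clusters at a most expensive link. Let $U^*$ be an inclusionwise minimal cluster with $o(U^*)>1$. Divide $\delta(T)$ into the edges at each of the two subclusters of $U^*$ and the edges at $T\setminus U^*$. Each part has value at most $1$.

\emph{Frames.} Take a random admissible pair with marginals $y$. Its terminals $s,t$ lie in different blocks. If they are the two ends of $e_0$, use the heavy path $C-e_0$. Otherwise use the frame of Lemma~\ref{lem:series}(b) whose light edges are $e_0$ and a most expensive link between $s$ and $t$ on $C-e_0$.

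\emph{Cost.} For $0\le\theta<c_{e_0}$, let $R_\theta=\{e\in R:c_e>\theta\}$. Put $\sigma_\theta=1$ if $s,t$ lie in different components of $C-R_\theta$ or are the two ends of $e_0$. Put $\sigma_\theta=1/2$ otherwise. The frame costs $c(C)-\int_0^{c_{e_0}}\sigma_\theta\,d\theta$. By~\eqref{eq:circ} and Lemma~\ref{lem:dual}, it suffices to prove $\Ex\sigma_\theta\ge d(R_\theta)$.

Suppose first that $R_\theta=\{e_0\}$. Each end of $e_0$ is a terminal with probability at least $d_{e_0}$. So both are terminals with probability at least $2d_{e_0}-1$, and $\Ex\sigma_\theta\ge d_{e_0}$.

Now let $|R_\theta|\ge2$. The components of $C-R_\theta$ are clusters, and a cluster containing both terminals must contain $U^*$. If no component contains $U^*$, then $\sigma_\theta=1$. Otherwise let $U$ be that component, bounded by the distinct links $e,e'$. At least one terminal lies in $U^*$, so both lie in $U$ with probability $o(U)-1$. Moreover,
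\[
o(U)\le2(1-d(R_\theta))+d_e+d_{e'}\le3-2d(R_\theta).
\]
Hence $\Ex\sigma_\theta\ge1-(o(U)-1)/2\ge d(R_\theta)$.

\emph{Flexibility.} Let $|\delta(T)|\le5$. A heavy path is flexible. For the other frames, one of the two arcs has at most one interior node that meets $\delta(T)$. Both ends of the light edge of this arc meet $\delta(T)$. So Lemma~\ref{lem:series}(b) applies to every set that must be served.
\qed

\subsection{Proof of Lemma~\ref{lem:four}}

Number the edges of $\delta(T)$, and let $F(ij)$ be the least cost of a flexible frame for the pair $ij$. If there are four edges, there are three \emph{pairings} $\sigma=ij|kl$, and we put $F_\sigma=F(ij)+F(kl)$.

\begin{claim}
Let $z$ be a vertex of $Q_T$, for any choice of parts at the root. One of the following holds.
\begin{enumerate}
\item[(i)] At most three edges of $\delta(T)$ are positive in $z$, and some random pair with marginals $z$ has $\Ex F\le\val_T(z)$.
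\item[(ii)] There are four edges in $\delta(T)$, all of value $1/2$, and $F_\sigma\le2\val_T(z)$ for two pairings $\sigma$.
\end{enumerate}
\end{claim}

\begin{proof}
Contract each member to a node. If it has a part of value $1$, split that node into two nodes joined by a $1$-edge, with the part at one node and the other links at the other. The resulting point $\hat z$ satisfies the subtour constraints. Indeed, a cut containing two new edges has value at least $2$. A cut containing one new edge is, apart from that edge, within $1$ of the value of a cut of $z$.

All equations that determine $z$ become equations of the subtour elimination polytope. So $\hat z$ has no parallel support edges and is a vertex of that polytope. Let $d$ be the number of positive edges in $\delta(T)$. Let $\kappa'\le\kappa(T)$ be the cyclomatic number of the positive links on the blocks of $T$. In the support of $\hat z$, edges outnumber nodes by $\kappa'+d-2\le4$. By Theorem~\ref{thm:small}, $z$ is half-integer.

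If $d=2$, then $\hat z$ is a tour. Joining the frames of the blocks in series gives (i), by Lemma~\ref{lem:series}(a).

If $d=3$, then $\hat z\in\cF_3$ and $\kappa'=2$, so all blocks are path blocks. Give their edges the value $1$. The support inside $T$ then consists of a triangle $b_1b_2b_3$ and an edge $a_2a_3$, all of value $1/2$, and of $1$-paths from $s$ to $b_1$, from $a_2$ to $b_2$, and from $a_3$ to $b_3$. Possibly $s=b_1$. The positive edges of $\delta(T)$ end at $s,a_2,a_3$ and have values $1,\frac12,\frac12$.

For the terminals $s,a_2$, make the three paths and $b_1b_3$ heavy, and make $a_2a_3$ and $b_2b_3$ light. This is a heavy path in series with a circuit frame with terminals $b_3,a_2$. Apart from these terminals, a set to be served on the circuit can contain only $a_3$ and the end $w$ of a fourth edge of $\delta(T)$. Lemma~\ref{lem:series}(b) applies to the arc through $b_2$ if $w$ is not interior to it, and to the arc through $a_3$ otherwise. So the frame is flexible. The terminals $s,a_3$ are symmetric. The average cost of the two frames is at most $\val_T(z)$, which gives (i).

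If $d=4$, delete the links of value $0$, and shrink those of value $1$ by Lemma~\ref{lem:two}. Suppose $b$ blocks remain in $T$. They are joined by $2b-2$ links of value $1/2$, so $b-1+\sum_X\kappa(X)\le2$. If $b=2$, one of them is a path block. If $b=3$, all are path blocks, and two of them are joined by two links. In every case, repeated use of Lemma~\ref{lem:two} shrinks $T$ at $z$ to a flexible block with two parts of two edges each. Two pairings consist of admissible pairs. For these, $F_\sigma\le2\pi_T\cdot z\le2\val_T(z)$.
\qed
\end{proof}

If $|\delta(T)|\le3$, write $y$ as a convex combination of vertices of $Q_T$ and mix the laws given by (i). The result is the only law with marginals $y$. So Lemma~\ref{lem:dual} applies, with single edges as parts.

Now let $|\delta(T)|=4$. Replace infinite values of $F$ by a large constant $\Lambda$. Order the pairings so that $F_{\sigma_1}\le F_{\sigma_2}\le F_{\sigma_3}$. The same order works for all large $\Lambda$.

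For $\sigma=ij|kl$, put $u_\sigma=z_i+z_j-1$. Every law $\lambda$ with marginals $z$ has $\lambda_{ij}-\lambda_{kl}=u_\sigma$. With $m_\sigma=\min\{\lambda_{ij},\lambda_{kl}\}$, we get
\begin{equation}\label{eq:law}
\Ex F=\sum_\sigma\bigl(u_\sigma^+F(ij)+u_\sigma^-F(kl)+m_\sigma F_\sigma\bigr),\qquad
\sum_\sigma\bigl(|u_\sigma|+2m_\sigma\bigr)=1,
\end{equation}
where $u^\pm=\max\{\pm u,0\}$. Define
\[
h(z)=\tfrac12F_{\sigma_2}+\sum_\sigma\bigl(u_\sigma^+F(ij)+u_\sigma^-F(kl)-\tfrac12|u_\sigma|F_{\sigma_2}\bigr).
\]
By~\eqref{eq:law}, every law with marginals $z$ satisfies
\begin{equation}\label{eq:h}
\textstyle\Ex F=h(z)+\sum_\sigma m_\sigma(F_\sigma-F_{\sigma_2}).
\end{equation}
The terms of $h$ for $\sigma_2$ and $\sigma_3$ are convex in $z$. Choose a pair of $\sigma_1$ whose $y$-value is at most $1$, and make it a part of the root. On the resulting polytope $Q_T$ the sign of $u_{\sigma_1}$ is fixed, so $h$ is convex there.

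At a vertex of type (i), some edge of $\delta(T)$ has value $0$. Then all $m_\sigma$ vanish, and $h(z)\le\val_T(z)$ by~\eqref{eq:h}. At a vertex of type (ii), $h(z)=\frac12F_{\sigma_2}\le\val_T(z)$. By convexity, $h(y)\le\val_T(y)$.

Finally, choose a pair of $\sigma_3$ whose $y$-value is at most $1$. Let the parts of $T$ be this pair and the two other edges, taken singly. Every random admissible pair with marginals $y$ has $m_{\sigma_3}=0$. By~\eqref{eq:h}, $\Ex F\le h(y)\le\val_T(y)$. Let $\Lambda\to\infty$ and apply Lemma~\ref{lem:dual}.
\qed

\subsection{Proof of Lemma~\ref{lem:root}}

Call the statement of the lemma (A). We prove it together with the following statement, by induction on the number of blocks in $S$.

\begin{quote}
(B) Let $\kappa(S)\le3$, and let the root have two parts, each of value $1$. Then the conclusion holds with $g,g'$ in different parts of the root. Nothing is assumed or claimed about ranks.
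\end{quote}

If $S$ is one block, both statements follow from Lemma~\ref{lem:pair}. Otherwise, by mixing, we may assume that $y$ is a vertex of $Q_S$. Delete the links of value $0$, and write $r=V\setminus S$.

\emph{Case 1: some block $A$ has $y(A,r)=1$.} Then $B=S\setminus A$ is tight, and $y(A,B)=y(B,r)=1$. By induction we obtain a random $(g,e)$-frame $D_B$ on $B$, with $g\in E(B,r)$ and $e\in E(A,B)$, as follows.
\begin{itemize}
\item If we are proving (A) and $|E(A,B)|=1$, apply (A) to $B$. The link to $A$ has value $1$, so it always belongs to the pair.
\item Otherwise $\kappa(B)\le3$. Apply (B) to $B$, with root parts $E(B,r)$ and $E(A,B)$.
\end{itemize}

For (A), put $e'=e$ and draw a partner $g'\in E(A,r)$ of $e$ for the parts of $A$. For (B), draw a partner $g'\in E(A,r)$ of $g$ for the parts of $r$. Then draw a partner $e'\in E(A,B)$ of $g'$ for the parts of $A$. In both cases $D_B+D_A(g',e')+e+e'$ is a $(g,g')$-frame by Lemma~\ref{lem:compose}. The pair has marginals $y$, and the expected cost is at most $\val_S(y)$.

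For (A) we must check the rank. The edge $e$ is a bridge of the support, so the rank is the larger of the two ranks. If $|E(A,B)|=1$, both are at most $\rho$, by assumption and by induction. Otherwise both are at most $\kappa(S)-1\le\rho$.

\emph{Case 2: Case 1 fails, and there is a proper tight set.} We shrink a set $T\subsetneq S$ and use induction. If two blocks have $y(A,B)=1$, use Lemma~\ref{lem:two}. Otherwise Lemma~\ref{lem:count}(b) applies. In (A) we have $\tau(r)=0$, since all links have value less than $1$. Thus $\kappa(S)+\tau(r)\le4$ in both statements, and equality holds. The set $T$ given by that lemma can be shrunk by Lemma~\ref{lem:circuit} or Lemma~\ref{lem:four}.

Again we check the rank for (A). Suppose $\kappa(T)=\kappa(S)$. After shrinking, the links inside $S$ then form a tree on the blocks. A leaf $A\ne T$ of this tree has $y(A,r)=1$, which is Case 1. So the new block has rank at most $\kappa(T)\le\kappa(S)-1\le\rho$.

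\emph{Case 3: Case 1 fails, and there is no proper tight set.} Then $S$ has at least three blocks, and Lemma~\ref{lem:count}(a) applies. The root has a part with two edges, so we are proving (B). With $N$ members, the links inside $S$ have cyclomatic number $N-2\le3$. Hence the graph of all links is $K_5$.

Divide the links at each member into two \emph{halves}: a part with two edges, and the other two edges. Choose $g$ and $g'$ uniformly from the two halves of the root. At each block, choose one edge from each half as follows. In the half containing its link to the root, choose that link if it is $g$ or $g'$, and choose the other edge if not. In the other half, choose uniformly. Each block gets an admissible pair with marginals $y$.

Take the corresponding frames, and the six links inside $S$ as light edges. Since $K_4$ is $3$-edge-connected and has no cut node, Lemma~\ref{lem:compose} shows that this is a $(g,g')$-frame. Its expected cost is at most $\val_S(y)$.
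\qed

\subsection{Proof of Lemma~\ref{lem:end}}

Let $H$ be the multigraph of links on the $N$ blocks.

\paragraph{At least four blocks.}
By Lemma~\ref{lem:count}(a), $H$ is simple and $4$-regular, and $y\equiv1/2$. Each block has two halves as above. A pair with one edge in each half is admissible, and we call it a \emph{cross pair}. Since $|E|-n=N+\sum_X\kappa(X)$, we have $5\le N\le9$. If $N=9$, all blocks are path blocks. Cuts of $H$ have even size, so a cut with at least two blocks on each side has at least six edges. In particular, $H$ contains no $K_4$ if $N\ge6$.

Put $\mu=\lfloor N/2\rfloor/(2N)$, so that $1/5\le\mu\le1/4$. A set of $b<N$ blocks spans at most $2b-2$ edges. By (G3), there is a random matching $M$ of size $\lfloor N/2\rfloor$ that contains each edge with probability $\mu$. Delete $M$ from $H$. If $N$ is odd, also split the exposed block into its two halves and join them by a new edge. The result is a simple cubic graph $H_M$ with at most $10$ nodes. It is connected, since otherwise it would have a component $K_4$, and $H$ would contain $K_4$ or parallel edges.

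\begin{claim}
The law of $M$ can be chosen so that $H_M$ is always bridgeless.
\end{claim}

\begin{proof}
If $H_M$ has a bridge, then $N=9$ and each side is $K_4$ with one edge subdivided. The new edge cannot lie within a side, since four blocks would then span six edges. So it is the bridge. Hence $H$ consists of two diamonds (copies of $K_4$ minus an edge), a block $v$ adjacent to their four tips (nodes of degree $2$), and the perfect matching $M$ between the diamonds. The middle edges of the diamonds are the only edges of $H$ that lie in two triangles. So this matching is the only one for which $H_M$ has a bridge.

For such a graph $H$, use the following law. With probability $1/9$, take a uniformly random perfect matching in each diamond. Otherwise take a uniformly random edge between the diamonds, and independently choose one diamond uniformly. In that diamond, match $v$ to a uniformly random free tip, and match the two remaining nodes to each other. In the other diamond, take a uniformly random edge with free ends, other than the middle edge.

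Each edge between the diamonds, each edge at $v$, and each middle edge has probability $2/9$. The four other edges of a diamond have total probability $8/9$, shared equally by symmetry. The bad matching never occurs.
\qed
\end{proof}

By (G1), $H_M$ is Hamiltonian or is the Petersen graph. In the first case, color a Hamiltonian circuit alternately with two colors and the other edges with a third. Let $Z$ be uniform among the three $2$-factors formed by two colors. In the second case, let $Z$ be uniform among the six $2$-factors of the Petersen graph.

In both cases $Z$ contains each edge of $H_M$ with probability $2/3$ and has at most two circuits. Its image in $H$ is connected with probability at least $1/3$. For the Petersen graph this holds because every edge outside $Z$ joins the two circuits, and the new edge is outside $Z$ with probability $1/3$.

If the image is disconnected, add two copies of a uniformly random edge of $H$ between its two components. There are at least six such edges. Given $M$, a link outside $M$ has expected multiplicity at most $\frac23+\frac13\cdot\frac13=\frac79$. A link in $M$ has expected multiplicity at most $\frac23\cdot\frac13=\frac29$. Overall, each link $e$ has expected multiplicity at most
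\[
\tfrac79(1-\mu)+\tfrac29\mu\le\tfrac23=\tfrac43y_e .
\]

It remains to complete the walk inside each block $X$. In the Hamiltonian case, the three sets $Z\cap\delta(X)$ have empty symmetric difference, and exactly two of them are cross pairs. Use the flexible frame of the pair with the smaller price. The expected cost inside $X$ is then at most $2/3$ times the sum of the prices of the two pairs.

An edge $e\in\delta(X)$ lies in neither pair if $e\in M$. It lies in both if the other edge of its half is in $M$, and in exactly one otherwise. So it lies in one pair on average, and the expected cost inside $X$ is at most $\frac23\sum_e\pi_X(e)=\frac43\pi_X\cdot y$.

In the Petersen case, $X$ is a path block, and $Z\cap\delta(X)$ is a cross pair with probability $2/3$. Use the path once in that event, and twice otherwise. The expected cost is $\frac43c(E(X))\le\frac43\pi_X\cdot y$. In both cases we obtain a random walk of expected cost at most $\frac43\val_V(y)$.

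\paragraph{Three blocks.}
Any two blocks are joined by total value $1$. The vertex $y$ is determined by these three equations and at most one more for each block. If two blocks are joined by a single link, their extra equations are redundant. There are then at most four links, so a second pair of blocks is joined by a single link. Then all extra equations are redundant, and $H$ is a triangle of $1$-edges. Use the triangle once in two walks and twice in a third, and complete the walks by flexibility. Their total cost is at most $4\val_V(y)$.

Otherwise there are exactly six links, and each block has a part of value $1$ with two edges. Hence $y\equiv1/2$. Split all three blocks into their halves, each joined by a new edge. The resulting cubic multigraph has six nodes. It is bridgeless, because the links form a $2$-factor and any two blocks are adjacent.

Take the three $2$-factors given by a $3$-edge-coloring. Their images in $H$ are connected, since none of the three blocks is isolated. Each link lies in two of them. At each block, two of them give disjoint cross pairs, and the third gives all four links. Completing the walks by flexibility as above, we get total cost at most $4\val_V(y)$.
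\qed

\end{document}
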